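# THE COMBINED HOMOTOPY INTERIOR POINT METHOD CAN FAIL FROM RANDOM FEASIBLE STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For problems with equality constraints, the combined homotopy interior point method starts from a feasible point. The literature asserts that almost every such start gives a smooth path to a KKT point, provided that the feasible set is bounded and satisfies the linear independence and normal cone conditions. We show that this assertion is false. For a problem with a linear objective and quadratic constraints, every path passes through a cusp with probability arbitrarily close to one. For $C^\infty$ data, there may be no continuous path at all. We also prove a corrected theorem. If there are at least as many inequalities as the dimension of the feasible set, then after almost every linear perturbation of the inequalities that preserves the three hypotheses, the assertion holds for all smooth objectives simultaneously. This count is sharp when the number of equalities exceeds that dimension.

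**Key words:** *nonconvex programming, homotopy method, interior point method, equality constraints, parameterized Sard theorem*

**Mathematics Subject Classification:** *90C30, 90C26, 65H20*

## 1 Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$, $h:R^n\to R^l$ and $g:R^n\to R^m$ are of class $C^\infty$, $m\ge1$ and $d=n-l\ge1$. Let $\Omega$ be the feasible set and $\Omega^0=\{x\mid h(x)=0,\ g(x)<0\}$.

Probability-one homotopy methods rest on the parameterized Sard theorem of Chow, Mallet-Paret and Yorke [2]. A randomly chosen parameter makes the zero set a union of smooth curves, which can then be traced numerically [1, 8]. For nonconvex programs with inequality constraints, this idea gave the combined homotopy interior point (CHIP) method of [3, 4].

Lin, Li and Yu [6] extended the CHIP method to (1.1). For $a\in\Omega^0$ and $y^{(0)}\in R^m_{++}$, their homotopy is

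$$H(x,y,z,\mu)=\begin{pmatrix}(1-\mu)(\nabla f(x)+\nabla g(x)y)+\nabla h(x)z+\mu(x-a)\\ Yg(x)-\mu Y^{(0)}g(a)\\ h(x)\end{pmatrix}. \tag{1.2}$$

Their theorem, for which we follow the account in [9], gives a smooth path to a KKT point under boundedness, linear independence and a normal cone condition. The same assertion remains in use. Lemma 5 of the recent paper [7] states that zero is a regular value, for almost all feasible starts, of a multiobjective homotopy that reduces to (1.2) when there is one objective.

Yang, Yu and Xu [9] pointed out that the normal cone condition of [6] must be imposed at every feasible point. They also found the feasible start inconvenient, and introduced an infeasible method with the equation $h(x)-\mu z=0$ in place of $h(x)=0$. Their starting point ranges over an open subset of $R^n$, so the parameterized Sard theorem applies directly.

The comparison raises a question: is the infeasible start only a convenience, or is a random feasible start not random enough? The usual proof of regularity, as in [7], differentiates (1.2) in all $n$ components of $a$. This shows that the bad points $a$ form a null set in $R^n$. But $\Omega^0$ is itself a null set when $l\ge1$. We have not found this issue discussed in the literature.

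We answer the question under the hypotheses of [6], as corrected in [9], using surface measure on $\Omega^0$.

- The probability-one assertion is false. With probability arbitrarily close to one, there can be no smooth path for quadratic data (Theorem 3.3) and no continuous path for $C^\infty$ data (Theorem 3.5).
- Almost every start is regular for all problems of size $(n,l,m)$ if and only if $l=0$ or $d=1$ (Theorems 2.4 and 3.6).
- If $m\ge d$, the assertion holds for all objectives after almost every linear perturbation of $d$ inequalities that preserves the hypotheses (Theorem 2.5). If $m<d<l$, it can fail after every small perturbation of the inequalities (Theorem 3.6).

Section 2 proves the positive results, and Section 3 constructs the examples.

We write $|\cdot|$ for the Euclidean norm, $Y=\mathrm{Diag}(y)$, $Y^{(0)}=\mathrm{Diag}(y^{(0)})$ and $I(x)=\{i\mid g_i(x)=0\}$. The set $M=\{x\mid h(x)=0,\ \operatorname{rank}\nabla h(x)=l\}$ is a $d$-dimensional manifold, with tangent space $T_x$ at $x$. Finally, $B_\delta$ is the closed ball of radius $\delta$ about the origin of $R^{d-1}$.

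## 2 The Homotopy and Regular Starting Points

The KKT system of (1.1) is

$$\nabla f(x)+\nabla g(x)y+\nabla h(x)z=0,\quad h(x)=0,\quad Yg(x)=0,\quad y\ge0,\quad g(x)\le0. \tag{2.1}$$

We work with three hypotheses.

**C1.** $\Omega^0$ is nonempty and $\Omega$ is bounded.

**C2.** For every $x\in\Omega$, the vectors $\nabla g_i(x)$, $i\in I(x)$, and $\nabla h_j(x)$, $1\le j\le l$, are linearly independent.

**C3** (The normal cone condition). For every $x\in\Omega$,

$$\Big\{x+\sum_{i\in I(x)}y_i\nabla g_i(x)+\nabla h(x)z\ \Big|\ y_i\ge0,\ z\in R^l\Big\}\cap\Omega=\{x\}.$$

**Definition 2.1.** A *start* is a pair $(a,y^{(0)})\in\Omega^0\times R^m_{++}$. Let $Z$ be the zero set of its homotopy (1.2) in $\Omega\times R^m_+\times R^l\times(0,1]$. A point of $Z$ is *singular* if $DH$ does not have full row rank there. The start is *regular* if $Z$ has no singular point. A *path* is a continuous map $[0,1)\to Z$ that begins at $(a,y^{(0)},0,1)$ and has $\inf\mu=0$. It is *smooth* if it is $C^1$ with nowhere vanishing derivative.

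We first eliminate the multipliers, assuming C2. Put

$$\beta=-Y^{(0)}g(a),\qquad b_i=-\log(-g_i),\qquad c_a(x)=\tfrac12|x-a|^2,\qquad \tau=\frac{\mu}{1-\mu}.$$

The map $(a,y^{(0)})\mapsto(a,\beta)$ is a diffeomorphism of the set of starts, so we may use $\beta$ in place of $y^{(0)}$. The last two blocks of $H=0$ say that $x\in\Omega^0$ and $y_i=\mu\beta_i/(-g_i(x))$, and their Jacobian has full rank. The normal component of the first block determines $z$ smoothly and has invertible derivative in $z$. The tangential component does not involve $z$, and says that $x$ is a critical point on $M$ of

$$\Phi(x,\mu)=(1-\mu)\Big(f+\mu\sum_i\beta_ib_i\Big)+\mu c_a.$$

In a chart $x=X(p)$ of $M$, the set $Z$ is therefore given by $\nabla_p\Phi=0$. A zero is singular exactly when the Jacobian of $\nabla_p\Phi$ in $(p,\mu)$ has rank less than $d$. For $\mu<1$ we may equivalently use

$$E:=\nabla_pf+\mu\sum_i\beta_i\nabla_pb_i+\tau\nabla_pc_a=0. \tag{2.2}$$

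Here and below, functions are identified with their compositions with $X$.

The next lemma is the standard boundedness argument for combined homotopies (compare [9]).

**Lemma 2.2.** *Suppose that C1–C3 hold. For every start, $Z$ is bounded, and its limit points on $\mu=0$ solve (2.1). Its only point on $\mu=1$ is $(a,y^{(0)},0,1)$, where $\nabla_p^2\Phi$ is positive definite. If the start is regular, there is a smooth path along which $\mu\to0$.*

*Proof.* At $\mu=1$ we have $a=x+\nabla h(x)z$. Then C3 gives $x=a$, and C2 gives $z=0$. At this point $\nabla_p^2\Phi=DX^TDX$ is positive definite.

Take a sequence in $Z$ with $(x,\mu)\to(x^*,\mu^*)$. The components $y_i$ with $i\notin I(x^*)$ are bounded. If $((1-\mu)y,z)$ were unbounded, dividing the first block of (1.2) by its norm and passing to a limit would contradict C2. Hence $((1-\mu)y,z)$ is bounded. If $y$ were unbounded, then $\mu^*=1$ and $I(x^*)\ne\emptyset$, so $x^*\ne a$. The limit of the first block would then contradict C3 at $x^*$. Thus $Z$ is bounded, and its limit points on $\mu=0$ solve (2.1) by continuity.

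For a regular start, $Z$ is a one-dimensional manifold with exactly one boundary point. The component of that point is a half-open arc, closed in $Z$. Since $Z\cap\{\mu\ge\varepsilon\}$ is compact for each $\varepsilon>0$, we have $\mu\to0$ along this arc. □

It remains to decide whether almost all starts are regular. The parameterized Sard theorem [2] says that if zero is a regular value of a smooth map $F(u,q)$ on an open set, then it is a regular value of $F(\cdot,q)$ for almost all $q$. We apply it to $E$, in countably many charts, on the open set where the derivative in $(p,\mu,q)$ is onto. Here $q$ is either $(a,\beta)$, or $\beta$ with $a$ fixed. We obtain the following fact.

**(S)** *Apart from a null set, a parameter $q$ can give a nonregular start only if $E$ has a zero at which $v^TE_p$, $v^TE_\mu$ and $v^TE_q$ all vanish for some $v\ne0$.*

Identifying $v\in R^d$ with $DX(p)v\in T_x$, we have, for $\dot a\in T_a$,

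$$v^TE_{\beta_i}=\mu\,v^T\nabla b_i,\qquad v^TE_\mu=\sum_i\beta_iv^T\nabla b_i+\frac{v^T(x-a)}{(1-\mu)^2},\qquad v^TE_a\dot a=-\tau v^T\dot a. \tag{2.3}$$

**Definition 2.3.** A point $a\in\Omega^0$ is *exceptional* if there are $x\in\Omega^0$ and $0\ne v\in T_x$ such that $v$ is orthogonal to $T_a$, to $x-a$, and to all of $\nabla g_1(x),\dots,\nabla g_m(x)$.

**Theorem 2.4.** *Suppose that C1–C3 hold and that the exceptional points have surface measure zero. Then, for every $f$, almost all starts are regular. There are no exceptional points in each of the following cases:*

*(i) $l=0$, or $h$ is affine;*

*(ii) the columns of $\nabla g(x)$ and $\nabla h(x)$ span $R^n$ at every $x\in\Omega^0$;*

*(iii) $d=1$.*

*Proof.* The first assertion follows from (S) with $q=(a,\beta)$ and from (2.3). In case (i) we have $T_x=T_a$, so $v=0$. In case (ii), $v$ is orthogonal to a spanning set. In case (iii), $v$ spans $T_x$, so $a-x$ is normal to $M$ at $x$. Then C3 gives $x=a$, and again $v=0$. □

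The next theorem allows exceptional points. Its main feature is that the excluded perturbations do not depend on the objective.

**Theorem 2.5.** *Let $m\ge d$. For $C=(C_1,\dots,C_d)\in(R^n)^d$, let $g^C$ be obtained from $g$ by adding $C_i^Tx$ to $g_i$ for $i\le d$. Almost every $C$ has the following property: if $(g^C,h)$ satisfies C1–C3, then for every $f$ almost all starts are regular, and hence have a smooth path whose limit points on $\mu=0$ solve the KKT system.*

*Proof.* For a function $\varphi$ on $M$, define $\varphi^\sharp(x,v)=v^T\nabla\varphi(x)$ on the tangent bundle. In coordinates $(p,v)$,

$$D\varphi^\sharp=(\nabla_p^2\varphi\,v,\ \nabla_p\varphi). \tag{2.4}$$

Let $S$ be the unit tangent bundle of $M$, of dimension $2d-1$. For $a\in M$, let $Q_a$ be the set of points of $S$ at which $c_a^\sharp|_S$ vanishes and has nonzero differential. It is a manifold of dimension $2d-2$, independent of $C$ and $f$.

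The map

$$G(x,v,C)=\big(v^T(\nabla g_i(x)+C_i)\big)_{i=1}^d$$

has surjective derivative in $C$, because $v\ne0$. Hence, for each $a$, zero is a regular value of $G(\cdot,C)$ on $Q_a$ for almost all $C$. The pairs $(a,C)$ for which this fails form a $\sigma$-compact set, so Fubini's theorem applies. For almost all $C$, zero is thus a regular value for almost all $a\in M$.

Fix such a $C$, suppose that $(g^C,h)$ satisfies C1–C3, and write $g$ for $g^C$. Fix $a\in\Omega^0$ for which zero is a regular value. Then

$$R_a=\{(x,v)\in Q_a\mid x\in\Omega^0,\ g_1^\sharp=\dots=g_d^\sharp=0\}$$

is empty or a manifold of dimension $d-2$. On $R_a$ we have $Db_i^\sharp=Dg_i^\sharp/(-g_i)$ for $i\le d$. These $d$ covectors are therefore linearly independent on the tangent space of $Q_a$.

Now let $f$ be arbitrary, and apply (S) with $q=\beta$. Consider a zero of $E$ and a unit vector $v\in T_x$ as in (S). By (2.3), $g_i^\sharp(x,v)=0$ for all $i$, and $c_a^\sharp(x,v)=0$.

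We claim that $(x,v)\in R_a$. If $x\ne a$, then $\nabla_pc_a\ne0$ by C3. If $x=a$, then $\nabla_p^2c_a\,v\ne0$. In both cases $Dc_a^\sharp\ne0$ by (2.4). The derivative of $c_a^\sharp$ in the direction that rescales $v$ equals $c_a^\sharp=0$. So its differential along $S$ is nonzero, which proves the claim.

Since $E_p$ is symmetric, (2.4) turns the equations $E=0$ and $v^TE_p=0$ into

$$Df^\sharp+\mu\sum_{i=1}^m\beta_iDb_i^\sharp+\tau Dc_a^\sharp=0\quad\text{at }(x,v).$$

Restrict this identity to the tangent space of $Q_a$, where the last term vanishes. The result is a linear system for $\beta_1,\dots,\beta_d$ with independent columns. Its least-squares solution expresses $\beta$ as a smooth function of

$$\big((x,v),\mu,\beta_{d+1},\dots,\beta_m\big)\in R_a\times(0,1)\times R^{m-d}.$$

This domain is empty or has dimension $(d-2)+1+(m-d)=m-1$, so its image in $R^m$ is null.

By (S), almost every $\beta$ gives a regular start at $a$. The nonregular starts form a $\sigma$-compact set, so Fubini's theorem and Lemma 2.2 finish the proof. □

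**Remark.** Any problem satisfying C1–C3 can be repaired without changing $\Omega$. By Theorem 2.4(ii), it suffices to append $n$ inactive bounds $x_j\le L$. By Theorem 2.5, it suffices to append $d$ inactive inequalities $C_i^Tx\le1$, for almost every sufficiently small $C$.

## 3 Failure of the CHIP Method and Examples

Our feasible sets are thin neighborhoods of a curve in $M$. We use coordinates $p=(s,\theta)\in R\times R^{d-1}$, and write $a=X(p_0)$, $p_0=(s_0,\theta_0)$, $c=c_a$ and $\gamma(s)=X(s,0)$.

**Lemma 3.1.** *Let $J$ be a compact interval and $X$ a chart of $M$ defined near $J\times\{0\}$. Suppose that*

$$(s-s_0)\,\gamma'(s)^T(\gamma(s)-\gamma(s_0))>0\quad\text{for distinct }s,s_0\in J. \tag{3.1}$$

*Then the following holds for every sufficiently small $\delta>0$, independently of $g$. If $\Omega^0\neq\emptyset$, $\Omega\subset X(J\times B_\delta)$, $g_1\circ X$ is convex on $J\times B_\delta$, and no other inequality is active on $\Omega$, then C1–C3 hold.*

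*Proof.* We first show that, for small $\delta$ and distinct $p,p_0\in J\times B_\delta$,

$$(p-p_0)^T\nabla_pc=\big(DX(p)(p-p_0)\big)^T\big(X(p)-X(p_0)\big)>0. \tag{3.2}$$

Otherwise there is a sequence of violating pairs with $p\to(s,0)$, $p_0\to(s_0,0)$ and $(p-p_0)/|p-p_0|\to u$. If $s\ne s_0$, the limit contradicts (3.1). If $s=s_0$, division by $|p-p_0|^2$ gives $|DX(s,0)u|^2\le0$, which is impossible.

C1 is clear. A convex function that takes a negative value has nonzero gradient at each of its zeros, which gives C2. If C3 failed at $x=X(p)$ with $a=X(p_0)\ne x$, then $-\nabla_pc=y\nabla_pg_1$ for some $y\ge0$ with $yg_1(p)=0$. Convexity would give

$$(p-p_0)^T\nabla_pc=y\,\nabla_pg_1^T(p_0-p)\le y\,g_1(p_0)\le0,$$

contrary to (3.2). □

**Example 3.2.** Let $T>3$ and $K>0$. Write $x=(Ts,u_1,u_2,u_3)\in R^7$ with $u_j\in R^2$, and let $u_{11}$ be the first component of $u_1$. Consider

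$$\begin{array}{ll}\min& s,\\ \text{s.t.}& |u_1|^2=1,\quad u_2=\sqrt2\,su_1,\quad \sqrt2\,u_3=su_2,\\ & (s+1)(s-T)+K(1-u_{11})^2\le0.\end{array}$$

The objective is linear, the five equalities are quadratic, and the inequality is convex and quadratic. The equalities have independent gradients on their solution set, which is parameterized by

$$X(s,\theta)=(Ts,\ \omega,\ \sqrt2\,s\omega,\ s^2\omega),\qquad \omega=(\cos\theta,\sin\theta),\quad |\theta|\le\pi.$$

**Theorem 3.3.** *For sufficiently large $K$, Example 3.2 satisfies C1–C3. If $s_0>1$ and $\theta_0\ne0$, then for every $y^{(0)}>0$ each path passes through a cusp of $Z$, and no path is smooth. These points $a$ occupy a fraction at least $1-4/(T+1)$ of the area of $\Omega^0$.*

*Proof.* On $J=[-1,T]$, the left side of (3.1) equals

$$(s-s_0)^2\big(T^2+2+2s(s+s_0)\big).$$

It is positive because $2s(s+s_0)\ge-s_0^2/2\ge-T^2/2$. Take $\delta\le\pi/4$ from Lemma 3.1, and take $K$ with $K(1-\cos\delta)^2>(T+1)^2/4$. Then $\Omega\subset X(J\times B_\delta)$, and

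$$g=(s+1)(s-T)+K(1-\cos\theta)^2$$

is convex on $J\times B_\delta$. Hence C1–C3 hold.

A direct calculation gives

$$c=\tfrac12|\gamma(s)-\gamma(s_0)|^2+(1+ss_0)^2\big(1-\cos(\theta-\theta_0)\big).$$

With $y=\mu\beta/(-g)>0$, system (2.2) becomes

$$1+yg_s+\tau c_s=0, \tag{3.3}$$

$$2Ky(1-\cos\theta)\sin\theta=\tau(1+ss_0)^2\sin(\theta_0-\theta). \tag{3.4}$$

At a KKT point, $1+yg_s=0$ and $yg_\theta=0$. These force $y>0$, $g=0$, $g_s<0$ and $\theta=0$, so $(s,\theta)=(-1,0)$. By Lemma 2.2, every path comes arbitrarily close to $s=-1$. It therefore crosses the level

$$s_*=-1/s_0\in(-1,0)$$

at some time $t_*\in(0,1)$, with $\mu<1$. At that time, (3.4) gives $\theta=0$.

At the crossing, $c_s<0$ by (3.1), since $(1+ss_0)^2$ has a double zero at $s_*$. Using (3.3), the derivative of its left side with respect to $\mu$ is

$$-\frac1\mu+\frac{\mu\,c_s}{(1-\mu)^2}<0.$$

Near the crossing, $\mu$, $y$ and $z$ are thus smooth functions of $(s,\theta)$ on $Z$. Equation (3.4) takes the form

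$$\theta^3=U(s,\theta)(s-s_*)^2,$$

where $U$ is smooth and nonzero, with the sign of $\theta_0$. This is a cusp.

Suppose that the path is $C^1$. Since $\theta$ does not change sign near $t_*$, we have $\theta'(t_*)=0$. Since $|s-s_*|=O(|\theta|^{3/2})$, we also have $s'(t_*)=0$. All components are smooth functions of $(s,\theta)$, so the derivative of the path vanishes at $t_*$.

Finally, the area element is $(1+s^2)\sqrt{T^2+2+4s^2}\,ds\,d\theta$, which increases with $|s|$. The $\theta$-sections of $\Omega$ grow with $s$ on $[-1,(T-1)/2]$. Let $A$ be the area per unit of $s$ at $s=1$. Then the part $s\le1$ has area at most $2A$, and the part $s>1$ has area at least $(T-3)A/2$. This gives the stated fraction. □

For the remaining examples, fix a smooth nondecreasing function $r$ with $r(s)=-1$ for $s\le0$ and $r(s)=1$ for $s\ge1$. For $L\ge1$, write $x=(Ls,u_1,u_2)\in R\times R^d\times R^d$, and impose the $d+1$ equalities

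$$|u_1|^2=1,\qquad u_2=r(s)u_1. \tag{3.5}$$

Their gradients are independent on the solution set. Let $u_{1d}$ be the last component of $u_1$. A chart for the part $u_{1d}>0$ is

$$X(s,\theta)=\big(Ls,\ \omega(\theta),\ r(s)\omega(\theta)\big),\qquad \omega(\theta)=\big(\theta,\sqrt{1-|\theta|^2}\big).$$

Condition (3.1) holds because $r$ is nondecreasing. For $s_0>1$,

$$c=\tfrac12L^2(s-s_0)^2+\tfrac12(r(s)-1)^2+(1+r(s))\big(1-\omega(\theta)^T\omega(\theta_0)\big). \tag{3.6}$$

In particular, $c$ does not depend on $\theta$ when $s\le0$.

**Example 3.4.** Take $d=2$ and $L=1$ in (3.5). Let $T>3$, and take $\delta\le1/2$ from Lemma 3.1 for $J=[-1,T]$. Let $k$ be a smooth, convex, nondecreasing function whose zero set is $(-\infty,1-\sqrt{1-\delta^2/4}\,]$. With $\xi=s+\frac12$, and with $\theta$ the first component of $u_1$, put

$$g=(s+1)(s-T)+Kk(1-u_{1d}),\qquad f=s+\varepsilon e^{-1/\xi^2}\Big(\theta-\frac\delta4\sin\frac1\xi\Big)^2.$$

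The last term is extended by zero at $\xi=0$, so $f$ is $C^\infty$ on $R^5$. Choose $K$ so large that $\Omega\subset X(J\times B_\delta)$, and $\varepsilon>0$ so small that $f_s>0$ on $\Omega$.

**Theorem 3.5.** *Example 3.4 satisfies C1–C3. If $s_0>1$, then there is no path for any $y^{(0)}>0$. These points $a$ occupy a fraction $1-O(1/T)$ of the area of $\Omega^0$.*

*Proof.* The function $g\circ X$ is convex, so Lemma 3.1 gives C1–C3. The derivative $g_\theta$ vanishes for $|\theta|\le\delta/2$ and has the sign of $\theta$ otherwise. Also, $\theta f_\theta\ge0$ for $|\theta|>\delta/2$. Consequently, for $y>0$, the equation

$$f_\theta+yg_\theta=0 \tag{3.7}$$

implies $|\theta|\le\delta/2$ and $f_\theta=0$.

At a KKT point, $f_s>0$ forces $y>0$, $g=0$ and $g_s<0$. Together with (3.7), this gives $s=-1$. By Lemma 2.2, any path must therefore reach $\xi=0$. Let $t_*$ be the first time it does so.

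Just before $t_*$ we have $0<\xi<1/2$, so $c_\theta=0$ by (3.6). Hence (3.7) holds, and $\theta=(\delta/4)\sin(1/\xi)$. In every left neighborhood of $t_*$, the function $\xi$ takes all sufficiently small positive values, so $\theta$ takes both values $\pm\delta/4$. This contradicts continuity.

The area element is $\sqrt{(1+r'^2)(1+r^2)}\,|\omega'(\theta)|\,ds\,d\theta$. Its first factor lies between positive constants independent of $T$. The $\theta$-sections again grow on $[-1,(T-1)/2]$, which gives the area estimate. □

It remains to show that the dimension restrictions in Section 2 are needed. We say that a start *bifurcates* if $Z$ contains a smooth graph over $\mu\in[\bar\mu,1]$ through the initial point, and an interior point of this graph is a limit of zeros off the graph. Such a point is singular, by the implicit function theorem.

**Theorem 3.6.** *(i) For all $l\ge1$, $d\ge2$ and $m\ge1$, there is a problem satisfying C1–C3 for which a nonempty open set of starts bifurcates.*

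*(ii) Let $1\le m<d<l$. There are $g$, $h$ and $\eta>0$ with the following property. For every smooth $e:R^n\to R^m$ with $|e(0)|+\sup|De|+\sup|D^2e|<\eta$, the constraints $(g+e,h)$ satisfy C1–C3, and for some objective a nonempty open set of starts bifurcates.*

*Proof.* Adding a variable together with an equation setting it to zero does not change (2.2). We may therefore assume $l=1$ in (i) and $l=d+1$ in (ii).

*The constraints.* In case (i), let $M$ be the graph parameterized by

$$X(s,\theta)=(Ls,\ \theta,\ r(s)\theta_1)\in R^{d+1},$$

and put $g_1=(s+1)(s-2)+K|\theta|^2$. Here $\gamma$ is a straight line, so (3.1) holds. In case (ii), use (3.5) and put $g_1=(s+1)(s-2)+K(1-u_{1d})$. In both cases, put $g_i=g_1-1$ for $i\ge2$, and let $J=[-2,3]$.

We choose $L$ so large that $c$ is convex on $J\times B_{1/2}$ whenever $s_0>1$ and $|\theta_0|\le1/2$. To see that this is possible in case (i), write

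$$c=\tfrac12L^2(s-s_0)^2+\tfrac12|\theta-\theta_0|^2+\tfrac12\nu^2,\qquad \nu=r(s)\theta_1-\theta_{0,1}.$$

The Hessian of $\nu^2/2$ is $\nabla\nu\nabla\nu^T+\nu\nabla^2\nu$. Its second term is bounded and has zero $\theta\theta$-block, so a large $L$ suffices.

In case (ii), put $\sigma=1+r\ge0$. Taylor's formula gives $\sigma'^2\le2\sigma\sup|\sigma''|$. The Hessian of $1-\omega(\theta)^T\omega(\theta_0)$ is at least one half of the identity. By (3.6), the Hessian form of $c$ at $(\dot s,\dot\theta)$ is therefore at least

$$(L^2-A)\dot s^2-2A\sqrt\sigma\,|\dot s||\dot\theta|+\tfrac12\sigma|\dot\theta|^2,$$

with a constant $A$ independent of $L$. This is nonnegative for large $L$.

Next take $\delta\le1/2$ from Lemma 3.1. For large $K$, the function $g_1$ exceeds a positive multiple of $1+|x|$ on $M$ outside the interior of $X(J\times B_\delta)$. In case (ii), take $\eta$ small and replace $g$ by $g+e$, noting that $|e(x)|\le\eta(1+|x|)$. In both cases:

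- $\Omega$ lies in the interior of $X(J\times B_\delta)$ relative to $M$;
- every $g_i\circ X$ has positive definite Hessian on $J\times B_\delta$;
- only $g_1$ can be active on $\Omega$;
- $X(s,0)\in\Omega^0$ for $-1/2\le s\le3/2$.

Thus C1–C3 hold by Lemma 3.1.

*Paths for the objective $s$.* Let $q=(a,\beta)$ be a start with $s_0>1$. For $0<\mu<1$, the function $\Phi(\cdot,\mu)$ has positive definite Hessian in $p$ and tends to infinity at the boundary of its convex domain. It has a unique critical point $p(\mu,q)$. By the implicit function theorem and Lemma 2.2, this point depends smoothly on $(\mu,q)$ up to $\mu=1$.

As $\mu\to0$, its limit points are KKT points of a problem that is convex in $p$, so they minimize $s$. Hence the $s$-component of $p(\mu,q)$ takes every value in $(-1/2,0)$.

We claim that there are a start $\bar q$ with $s_0>1$, a number $\bar\mu\in(0,1)$, a neighborhood $V$ of $\bar p=p(\bar\mu,\bar q)$, and a smooth function $\psi$ on $V$, such that $\nabla\psi(\bar p)\ne0$ and

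$$\psi(p(\mu,q))=0\quad\text{whenever $q$ is near $\bar q$ and }p(\mu,q)\in V. \tag{3.8}$$

In case (i), for $s<0$ the $\theta_1$-component of (2.2) reads $2\theta_1(K\sum_iy_i+\tau)=0$. So we may take $\psi=\theta_1$, with $\bar p$ any point of a path at which $s<0$.

In case (ii), for $s<0$ the $\theta$-components of (2.2) read $\sum_i\beta_i\nabla_\theta b_i=0$. By strict convexity and the implicit function theorem, they determine a smooth function

$$\theta=\Theta(s,\beta'),\qquad \beta'=(\beta_2/\beta_1,\dots,\beta_m/\beta_1).$$

The map $(s,\beta')\mapsto(s,\Theta(s,\beta'))$ on $(-1/2,0)\times R^{m-1}_{++}$ has rank at most $m<d$. Choose a point $(\bar s,\bar\beta')$ of maximal rank. By the constant rank theorem, the image of a neighborhood of this point lies in a regular hypersurface $\{\psi=0\}$. Choose $\bar q$ with ratios $\bar\beta'$, and choose $\bar\mu$ so that $p(\bar\mu,\bar q)$ has $s$-component $\bar s$. Then (3.8) holds for small $V$.

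*The objective.* Let $\chi$ be smooth with compact support in $V$ and $\chi(\bar p)=1$. Put

$$f=s-\kappa\chi\psi^2.$$

This is a smooth function on $R^n$, since $s$ and $\theta$ are linear functions of $x$. By (3.8), for $q$ near $\bar q$ the curve $p(\mu,q)$ still consists of zeros. Along it, the Hessian $\nabla_p^2\Phi$ changes by

$$-2(1-\mu)\kappa\chi\,\nabla\psi\nabla\psi^T.$$

For large $\kappa$ and all $q$ near $\bar q$, the new determinant is negative at $\mu=\bar\mu$. It is positive at $\mu=1$.

We finish with Krasnosel'skii's degree argument [5]. Suppose that a tube around the graph over $[\bar\mu,1]$ contained no other zero. Then the Brouwer degree of $\nabla_p\Phi(\cdot,\mu)$ on a small ball about $p(\mu,q)$ would be independent of $\mu$. But it is $-1$ at one end and $+1$ at the other. Hence other zeros accumulate at a point of the graph. That point is interior, because the Hessian is nonsingular at both ends. □

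**Remark.** a) Theorem 3.6(ii) includes all small linear perturbations. The condition $m\ge d$ in Theorem 2.5 therefore cannot be weakened when $l>d$, even if every inequality is perturbed. We have not determined whether fewer generic inequalities suffice when $1\le l\le d$.

b) The examples do not affect the convergence theorem of [9], whose starting point varies in an open subset of $R^n$. The infeasible start introduced there supplies a transversality that a feasible start can lack.

## References

[1] E.L. Allgower and K. Georg, *Introduction to Numerical Continuation Methods*, SIAM, Philadelphia, 2003.

[2] S.N. Chow, J. Mallet-Paret and J.A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.* 32 (1978) 887–899.

[3] G. Feng, Z. Lin and B. Yu, Existence of an interior pathway to a Karush-Kuhn-Tucker point of a nonconvex programming problem, *Nonlinear Anal.* 32 (1998) 761–768.

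[4] G. Feng and B. Yu, Combined homotopy interior point method for nonlinear programming problems, in *Proceedings of the Second Japan-China Seminar on Numerical Mathematics*, Kinokuniya, Tokyo, 1995, pp. 9–16.

[5] M.A. Krasnosel'skii, *Topological Methods in the Theory of Nonlinear Integral Equations*, Pergamon Press, Oxford, 1964.

[6] Z. Lin, Y. Li and B. Yu, A combined homotopy interior point method for general nonlinear programming problems, *Appl. Math. Comput.* 80 (1996) 209–224.

[7] O. Ogunleye, G. Yao, J. Zhang and M. Bui, A homotopy continuation framework for constrained multiobjective optimization, arXiv:2605.00003, 2026.

[8] L.T. Watson, Theory of globally convergent probability-one homotopies for nonlinear programming, *SIAM J. Optim.* 11 (2000) 761–780.

[9] L. Yang, B. Yu and Q. Xu, A combined homotopy infeasible interior point method for nonconvex programming, *Pac. J. Optim.* 8 (2012) 89–101.
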